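# Two inequalities for barrier gradient-like systems: a short proof of the Bolte–Teboulle convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bolte and Teboulle for three interior dynamics in $\mathbb R^n$: the continuous gradient projection method, Hessian Riemannian flows of regularized Bregman functions with a boundary condition, and the flows built on the second order homogeneous kernels of Auslender, Teboulle and Ben-Tiba. The objective function is convex, has a gradient that is Lipschitz continuous on bounded sets, and attains its minimum on the feasible set. We show that the three vector fields satisfy the same two inequalities, each checked in a few lines. These yield global existence, strong viability, convergence to a minimizer, the rate $o(1/t)$ for the values, and the vanishing of the velocity. The proof also removes the restriction that the original theorem places on the two parameters of a second order kernel.

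**Key words:** Gradient-like systems, barrier operators, viability, Lyapunov functionals, Bregman functions, logarithmic-quadratic kernel, constrained convex minimization.

## 1 Introduction

We consider the problem
$$(\mathcal P)\qquad \min\{f(x): x\in\overline C\},$$
where $C\subset\mathbb R^n$ is nonempty, open and convex. Throughout the paper we assume:

$(\mathcal H)$ $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$, $\nabla f$ is Lipschitz continuous on bounded sets, and $S:=\arg\min_{\overline C}f\ne\emptyset$.

Bolte and Teboulle [7] approach $(\mathcal P)$ through systems
$$\dot x(t)=V(x(t)),\qquad x(0)=x_0\in C,\tag{1.1}$$
in which $V(x)=-A_x\nabla f(x)$ for an *elliptic barrier operator* $A$. Their main theorem concerns the three models below. The precise assumptions on the kernels $h$ and $\varphi$ are recalled in Section 3.

(a) *Gradient projection*, studied by Antipin [2], Bolte [6] and May [10]:
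$$V^P(x)=P_{\overline C}(x-\nabla f(x))-x.$$

(b) *Hessian Riemannian flows*, which include the regularized Lotka–Volterra system of Attouch and Teboulle [3] and are studied further by Alvarez, Bolte and Brahic [1]:
$$V^h(x)=-\nabla^2h(x)^{-1}\nabla f(x).$$

(c) *Flows of second order kernels* on $C=\mathbb R^n_{++}$, which model the proximal method of Auslender, Teboulle and Ben-Tiba [4]. With $\varphi(s)=\frac\alpha2(s-1)^2+\beta\varphi_0(s)$,
$$V^\varphi_i(x)=x_i\,(\varphi')^{-1}\big(-\partial_if(x)/x_i\big)-x_i,\qquad i=1,\dots,n.$$

In [7] these are the systems $(A^P-DM)$, $(A^{q_h}-DM)$ and $(A^{d_\varphi}-DM)$. Theorem 5.1 there states that their trajectories converge to a point of $S$, that $f(x(t))-\min_{\overline C}f\le M/t$, and that $\dot x(t)\to0$. In case (c) it requires $\alpha\ge\beta\varphi_0''(1)$.

To our knowledge, the proof in [7] is the only earlier one covering all three models. It first establishes ellipticity, by means of conjugate functions, resolvents of maximal monotone operators and the Baillon–Haddad theorem. It then studies the boundary values of barrier operators and proves a convergence criterion of quasi-Fejér type. Finally it checks this criterion for three families of Lyapunov functionals, using a lemma of Kiwiel on Bregman functions and a three-point lemma from [4].

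Our proof is also a Lyapunov argument, but it needs none of these tools. Its starting point is that the three fields satisfy *one and the same* variational inequality, called (E) below. Tested at the current point, (E) gives ellipticity. Tested at a minimizer, it gives an estimate from which boundedness, the rate and convergence are read off. A second inequality (B) controls the normal component of the field. It keeps the trajectory inside $C$ and forces the velocity to vanish at the limit. The resulting theorem holds for all $\alpha,\beta>0$ in case (c).

Several ingredients come from earlier work. For (a), inequality (E) is the characterization of the projection, used with the same two test points in [10], which follows [2, 6]. For (b), it amounts to the usual formula for the derivative of a Bregman distance along the flow [1, 7], an idea going back to mirror descent [11]. For (c), it is a rearrangement of the three-point inequality of [4, Lemma 3.4] with its remainder retained; see also [5]. Inequality (B) and its use for viability are taken from [7]. The cluster point argument is in the manner of Opial [12] and Bruck [8]. The improvement from $O(1/t)$ to $o(1/t)$ follows an idea of Güler [9], and is known for (a) [10]. What we add is the common form (E), the direct route from it to the whole theorem, and the removal of the parameter restriction.

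Section 2 introduces the two inequalities and proves viability. Section 3 verifies them for the three models, and Section 4 proves the theorem. We use only the Cauchy–Lipschitz theorem and elementary facts of convex analysis [13].

NOTATIONS. We write $f^*=\min_{\overline C}f$ and denote by $P_{\overline C}$ the orthogonal projection onto $\overline C$. The normal cone at $b\in\overline C$ is $N_{\overline C}(b)=\{\nu:\langle z-b,\nu\rangle\le0\ \ \forall z\in\overline C\}$. If $\psi:\overline C\to\mathbb R$ is differentiable on $C$, we set
$$D_\psi(a,x)=\psi(a)-\psi(x)-\langle\nabla\psi(x),a-x\rangle,\qquad a\in\overline C,\ x\in C.$$
Statements of [7] are numbered as in its preprint version.

## 2 Admissible fields and viability

### 2.1 Definition and first property

**Definition 2.1** *A locally Lipschitz field $V:C\to\mathbb R^n$ is admissible if there are $\alpha>0$ and a function $\psi:\overline C\to\mathbb R$, of class $C^2$ on $C$, with the following properties.*

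**(D)** *For each $a\in\overline C$, one has $D_\psi(a,x)\ge\frac\alpha2|x-a|^2$ for all $x\in C$, and $D_\psi(a,x)\to0$ as $x\to a$ in $C$.*

**(E)** *For all $x\in C$ and $a\in\overline C$, with $v=V(x)$,*
$$\langle\nabla f(x),\,x+v-a\rangle+\langle\nabla^2\psi(x)v,\,x-a\rangle+\alpha|v|^2\le0.$$

**(B)** *For each $b\in\overline C$ and $\nu\in N_{\overline C}(b)$, there is $K\ge0$ such that*
$$\langle V(x),\nu\rangle\le K\langle b-x,\nu\rangle\quad\text{for all }x\in C\text{ close enough to }b.$$

Condition (D) concerns only $\psi$, and is evident for $\psi=\frac c2|\cdot|^2$ with $c\ge\alpha$. The conditions on the field are the *energy* inequality (E) and the *barrier* inequality (B). The choice $a=x$ in (E) gives
$$\alpha|V(x)|^2\le-\langle\nabla f(x),V(x)\rangle,\qquad x\in C.\tag{2.1}$$

### 2.2 Global existence

**Proposition 2.1** *If $V$ is admissible, then (1.1) has a unique $C^1$ solution $x:[0,+\infty)\to C$, and $t\mapsto f(x(t))$ is nonincreasing.*

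**Proof.** By the Cauchy–Lipschitz theorem, there is a unique maximal solution $x:[0,T)\to C$. By (2.1), $f(x(\cdot))$ is nonincreasing and $\alpha\int_0^T|\dot x|^2\le f(x_0)-f^*$.

Suppose that $T<+\infty$. Then $\dot x$ is integrable on $[0,T)$, so $x(t)$ has a limit $b$ as $t\uparrow T$. By maximality $b\in\operatorname{bd}C$, and the supporting hyperplane theorem provides a nonzero $\nu\in N_{\overline C}(b)$. The function $\ell(t)=\langle b-x(t),\nu\rangle$ is positive because $C$ is open, and it tends to $0$ as $t\uparrow T$. But (B) says that $\dot\ell\ge-K\ell$ near $T$, so $e^{Kt}\ell(t)$ is nondecreasing there. This is a contradiction. $\square$

## 3 The three systems are admissible

For two of the three models, (B) comes from the following observation. If $x+V(x)\in\overline C$, then $\langle x+V(x)-b,\nu\rangle\le0$ for all $b\in\overline C$ and $\nu\in N_{\overline C}(b)$. Hence
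$$x+V(x)\in\overline C\ \text{ for all }x\in C\quad\Longrightarrow\quad\text{(B) holds with }K=1.\tag{3.1}$$
In the proofs of this section we fix $x\in C$ and $a\in\overline C$, and write $g=\nabla f(x)$ and $v=V(x)$.

### 3.1 The gradient projection method

**Proposition 3.1** *The field $V^P$ is admissible.*

**Proof.** It is locally Lipschitz because $P_{\overline C}$ is nonexpansive, and (3.1) gives (B). Since $x+v$ is the projection of $x-g$, we have $\langle g+v,x+v-a\rangle\le0$. This is (E) with $\alpha=1$ and $\psi=\frac12|\cdot|^2$. $\square$

### 3.2 Hessian Riemannian flows

Let $h=\frac\alpha2|\cdot|^2+h_0$ with $\alpha>0$, and assume:

- $(h_1)$ $h_0:\overline C\to\mathbb R$ is convex, and $C^3$ on $C$.
- $(h_2)$ For each $a\in\overline C$, $D_{h_0}(a,x)\to0$ as $x\to a$ in $C$.
- $(h_3)$ For each $b\in\operatorname{bd}C$ and $\nu\in N_{\overline C}(b)$, there is $K>0$ such that $|\nabla^2h(x)^{-1}\nu|\le K\langle b-x,\nu\rangle$ for all $x\in C$ close enough to $b$.

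These properties are part of the definition of the class $\mathcal B_C$ in [7].

**Proposition 3.2** *Under $(h_1)$–$(h_3)$, the field $V^h$ is admissible.*

**Proof.** The matrix $H=\nabla^2h(x)$ is a $C^1$ function of $x$ and satisfies $H\succeq\alpha I$, so $V^h$ is locally Lipschitz. Take $\psi=h$. Then (D) follows from $(h_2)$, since $D_h(a,x)=\frac\alpha2|x-a|^2+D_{h_0}(a,x)$ and $D_{h_0}\ge0$.

As $g=-Hv$, the left side of (E) equals $\alpha|v|^2-\langle Hv,v\rangle$, which is nonpositive.

In (B), if $b\in C$ then $\nu=0$ and there is nothing to prove. Otherwise $(h_3)$ gives, for $x$ near $b$,
$$\langle v,\nu\rangle=-\langle g,H^{-1}\nu\rangle\le K|g|\,\langle b-x,\nu\rangle,$$
and $\nabla f$ is bounded near $b$. $\square$

### 3.3 Flows of second order kernels

Let $C=\mathbb R^n_{++}$ and $\varphi(s)=\frac\alpha2(s-1)^2+\beta\varphi_0(s)$ with $\alpha,\beta>0$. Assume:

- $(\varphi_1)$ $\varphi_0$ is convex and $C^2$ on $(0,+\infty)$, and $\varphi_0'(s)\to-\infty$ as $s\downarrow0$.
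- $(\varphi_2)$ $\varphi_0''(1)(1-1/s)\le\varphi_0'(s)\le\varphi_0''(1)(s-1)$ for all $s>0$.

These properties are part of the definition of the class $\Phi$ in [7]. The standard example is $\varphi_0(s)=s-1-\log s$.

Since $\varphi''\ge\alpha$ and $\varphi'(0^+)=-\infty$, the derivative $\varphi'$ is a bijection from $(0,+\infty)$ onto $\mathbb R$ with a Lipschitz inverse. Thus $V^\varphi$ is well defined and locally Lipschitz on $C$.

**Proposition 3.3** *Under $(\varphi_1)$–$(\varphi_2)$, the field $V^\varphi$ is admissible for all $\alpha,\beta>0$.*

**Proof.** Set $c=\alpha+\beta\varphi_0''(1)\ge\alpha$. As $\varphi'(s)=\alpha(s-1)+\beta\varphi_0'(s)$, the two halves of $(\varphi_2)$ give
$$\varphi'(s)\le c(s-1),\qquad s\varphi'(s)\ge c(s-1)+\alpha(s-1)^2.\tag{3.2}$$
Let $s_i=(\varphi')^{-1}(-g_i/x_i)>0$, so that $g_i=-x_i\varphi'(s_i)$ and $v_i=x_i(s_i-1)$. Then $x_i+v_i=x_is_i>0$, and (3.1) gives (B). Since $a_i\ge0$, (3.2) yields
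$$g_i(x_i+v_i-a_i)=a_ix_i\,\varphi'(s_i)-x_i^2\,s_i\varphi'(s_i)\le c\,a_iv_i-c\,x_iv_i-\alpha v_i^2.$$
Summing over $i$ gives (E) with $\psi=\frac c2|\cdot|^2$. $\square$

**Remark 3.1** With $u=x+v$, the inequality just proved can be written
$$\langle g,u-a\rangle\le\frac c2\big(|x-a|^2-|u-a|^2\big)+\frac{\beta\varphi_0''(1)-\alpha}{2}\,|v|^2.$$
The condition $\alpha\ge\beta\varphi_0''(1)$ allows one to discard the last term, which is natural when $u$ is the next iterate of an algorithm. In continuous time the quantity to control is the derivative $\langle v,x-a\rangle$ of $\frac12|x-a|^2$. It already appears in (E), so the condition is not needed.

## 4 Asymptotic analysis

Let $V$ be admissible and let $x(\cdot)$ be the solution of (1.1). For $a\in S$, define
$$L_a(x)=f(x)-f^*+D_\psi(a,x),\qquad x\in C.$$
By (D), $L_a$ is nonnegative, has bounded sublevel sets, and tends to $0$ along a sequence in $C$ if and only if that sequence tends to $a$.

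**Lemma 4.1** *For all $a\in S$ and $0\le s\le t$,*
$$L_a(x(t))+(t-s)\big(f(x(t))-f^*\big)\le L_a(x(s)).\tag{4.1}$$

**Proof.** We have $\nabla L_a(x)=\nabla f(x)+\nabla^2\psi(x)(x-a)$. So (E) and the convexity of $f$ give
$$\langle\nabla L_a(x),V(x)\rangle\le-\langle\nabla f(x),x-a\rangle\le f^*-f(x).\tag{4.2}$$
Integrate along the trajectory over $[s,t]$, and use that $f(x(\cdot))$ is nonincreasing. $\square$

**Theorem 4.1** *Assume $(\mathcal H)$ and let $V$ be an admissible field. In particular, $V$ may be*

- *$V^P$;*
- *$V^h$, with $h$ satisfying $(h_1)$–$(h_3)$;*
- *$V^\varphi$ on $C=\mathbb R^n_{++}$, with $\varphi_0$ satisfying $(\varphi_1)$–$(\varphi_2)$ and arbitrary $\alpha,\beta>0$.*

*Then for every $x_0\in C$, system (1.1) has a unique solution $x:[0,+\infty)\to C$, and $x(t)$ converges to a point $x^*\in S$ as $t\to+\infty$. Moreover:*

*(i) $f(x(t))-f^*\le L_a(x_0)/t$ for all $t>0$ and $a\in S$, and $f(x(t))-f^*=o(1/t)$ as $t\to+\infty$.*

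*(ii) $\dot x(t)\to0$ as $t\to+\infty$.*

**Proof.** The three fields are admissible by Section 3, and Proposition 2.1 provides the solution.

Taking $s=0$ in (4.1) shows that the trajectory is bounded and gives the first estimate in (i). Hence there are times $t_k\to+\infty$ such that $x(t_k)$ converges to some $x^*\in\overline C$ with $f(x^*)=f^*$. We may therefore use (4.1) with $a=x^*$. The function $L_{x^*}(x(t))$ is nonincreasing and tends to $0$ along $(t_k)$. So it tends to $0$, which means that $x(t)\to x^*$. Taking $s=t/2$ now completes (i):
$$t\big(f(x(t))-f^*\big)\le2L_{x^*}(x(t/2))\to0.$$

For (ii), the optimality of $x^*$ gives $\nu:=-\nabla f(x^*)\in N_{\overline C}(x^*)$. Write $x=x(t)$, $v=\dot x(t)$ and $w=\nabla f(x^*)-\nabla f(x)$. For large $t$, (2.1) and (B) with $b=x^*$ give
$$\alpha|v|^2\le\langle v,\nu\rangle+\langle v,w\rangle\le K\langle x^*-x,\nu\rangle+\frac\alpha2|v|^2+\frac1{2\alpha}|w|^2.$$
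Thus $\alpha|v|^2\le2K\langle x^*-x,\nu\rangle+\alpha^{-1}|w|^2$, and the right side tends to $0$. $\square$

Theorem 4.1 contains [7, Theorem 5.1], together with the existence and viability of the trajectories in that statement.

**Remark 4.1** The same argument proves the abstract criterion [7, Lemma 5.2]. In that lemma $V(x)=-A_x\nabla f(x)$, and the axioms (r1), (r2) and (v) of an elliptic barrier operator give, respectively, local Lipschitz continuity, (2.1) and (B). One is also given $\lambda>0$, $\mu\in\mathbb R$ and nonnegative $C^1$ functions $e_a$ on $C$, for $a\in S$. These have bounded sublevel sets, tend to $0$ exactly along the sequences converging to $a$, and satisfy
$$\langle\nabla e_a(x),V(x)\rangle+\lambda\langle\nabla f(x),x-a\rangle\le\mu|V(x)|^2.$$
Define
$$L_a=\frac1\lambda\Big(e_a+\frac{|\mu|}{\alpha}(f-f^*)\Big).$$
This function has the three properties listed before Lemma 4.1, and it satisfies (4.2) by (2.1). The proofs of Proposition 2.1, Lemma 4.1 and Theorem 4.1 use (D) and (E) only through these facts and (2.1), so they apply unchanged. In particular, the case $\mu>0$ requires no quasi-Fejér argument.
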